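# Random Shifts Keep the Upper Envelope Small

Claude

*Autonomous unpublished manuscript*

The global optimization algorithm of Breiman and Cutler stores every vertex of an envelope of paraboloids. We show that in a fixed dimension $m$ it may store $\epsilon^{-\Omega(m^2)}$ vertices before reaching accuracy $\epsilon$, even for a polynomial. We then raise each paraboloid by a small random amount. For every function in their class with bounded gradient, with high probability and up to logarithmic factors, the storage falls to the optimal order $\epsilon^{-m/2}$ and the time to $\epsilon^{-m/2-1}$. If the shifted envelope is instead refined wherever it is far from the function, the expected total work is $O(\epsilon^{-m/2})$, with no logarithm. The same rule approximates any convex body in $\mathrm R^{m+1}$ while creating an expected $O(\epsilon^{-m/2})$ vertices in all.

## 1. Introduction

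We wish to find, to within $\epsilon$, the maximum $f_\star$ of a differentiable function $f$ on a simple polytope $X\subset \mathrm R^m$. A constant $K$ is known for which

$$f(x)\le f(y)+\nabla f(y)'(x-y)+K\|x-y\|^2\quad\text{for all }x,y\in X. \tag{1}$$

Each evaluation thus gives a paraboloid lying above $f$. Breiman and Cutler [6] keep the minimum of these paraboloids as a network of vertices, and evaluate next at the highest vertex. In their experiments the number of vertices grew in proportion to the number of evaluations. Even so, storage was one of the obstacles on their harder test functions. We ask how large the network can become, and whether it can always be kept small.

The linear growth is real when the function is smooth and the maximum is unconstrained, but it fails badly in general. Our remedy is to add a small random constant to each paraboloid before inserting it. The envelope still lies above $f$, so the answer remains certain. Only the cost is random.

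Throughout, $m$ and the number of facets of $X$ are fixed. The gradient of $f$ is bounded, and $R$ is a known scale constant defined in (3). The main results are these.

* Without shifts, for $m\ge4$, the number of vertices can be at least of order $\epsilon^{-(m-1)^2/16+1/4}$ (Theorem 5.1).
* With shifts, the envelope has $(R/\epsilon)^{m/2}$ vertices at most, and at most $(R/\epsilon)^{m/2+1}$ are ever created. These bounds hold with high probability, up to powers of $\log(nR/\epsilon)$, for *any* adaptive choice of $n$ evaluation points. Up to the same factors, the envelope is as small as any general position envelope within $\epsilon$ of it (Theorem 5.3).
* If we refine wherever the envelope is far above $f$, the expected total cost is $O((R/\epsilon)^{m/2})$, which is the optimal order (Theorem 5.2). The vertex bound carries over to convex bodies (Theorem 5.4).

Section 2 reviews earlier work and illustrates the idea. Section 3 develops the geometry, and section 4 describes the algorithm. The bounds are proved in section 5, using an example function from the appendix.

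## 2. Background

Condition (1) says that $g(x)=K\|x\|^2-f(x)$ is convex. If $\ell_i$ is the tangent plane of $g$ at the evaluation point $x_i$, the corresponding paraboloid is $h_i(x)=K\|x\|^2-\ell_i(x)$. The upper envelope is

$$B^{(n)}(x)=\min_{i\le n}h_i(x)=K\|x\|^2-\max_{i\le n}\ell_i(x). \tag{2}$$

The *territory* of $x_i$ is the polytope on which $B^{(n)}=h_i$. Both $B^{(n)}$ and the *gap* $B^{(n)}-f$ are convex on each territory, so both attain their maxima at vertices. The method was accelerated in [4] and applied to eigenvalue optimization in [12]. Outer approximation methods such as Benson's [5] maintain the same kind of structure.

### 2.1 Earlier Work

Dudley [9] showed that $O(\epsilon^{-m/2})$ tangent planes suffice to approximate a convex surface in $\mathrm R^{m+1}$. By McMullen's theorem [11], $n$ planes give $O(n^{\lceil m/2\rceil})$ vertices. Together these yield an exponent near $m^2/4$. We know of no better general bound for envelopes built by adaptively chosen tangent planes. Bremner [7] showed that exact incremental constructions can be forced through polytopes much larger than their output.

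Small approximations are known to exist. Arya, da Fonseca and Mount [2] obtained $O(\epsilon^{-m/2})$ faces in all, up to a logarithmic factor, which was removed in [1]. These constructions arrange Macbeath regions of the whole body in layers. The authors of [2] point out that their construction is much more complex than Dudley's and raises nontrivial issues of implementation. They also ask for bounds sensitive to the individual body. Vernicos and Walsh [15] related the least size of an approximation to volume in the Hilbert geometry.

Our bounds are for the ordinary incremental algorithm, and they count the intermediate vertices as well. Several ingredients are borrowed. The cells of section 3.3 are a form of Macbeath region (see [3]). Balancing primal against dual volume is an idea used in [1]. Counting faces through regions that meet few objects goes back at least to [8]. Random offsets were used for other purposes in [10] and [13].

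### 2.2 One-dimensional Illustration

Suppose many tangent lines nearly coincide over an interval. All of them may appear in the envelope, although one would describe it to within $\epsilon$. In one dimension this wastes one vertex per line. In higher dimensions a crowd of $n$ planes can produce a high power of $n$ vertices.

Now lower each line by a random amount whose density varies slowly. Whenever a line lands in the crowd, it had a comparable chance of landing slightly higher and hiding the whole crowd. So a crowd is unlikely to grow large before it is hidden. The argument concerns one shift at a time, and it does not matter how the next line is chosen.

## 3. The Shifted Envelope

We first make this argument precise. We then attach to each point a cell on which all relevant planes nearly agree, and count vertices cell by cell.

### 3.1 Definitions and Notation

The letters $c,C$ denote positive constants depending only on $m$ and the number of facets of $X$. The polar of a set $Q$ is $Q^\circ$, and $X^+=X+(X-X)$.

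Write $p(x)=\nabla g(x)$. For a nondifferentiable convex $g$, any fixed choice of subgradients serves equally well. Let $R$ satisfy

$$|(p(x)-p(y))'(z-w)|\le R\quad\text{for all }x,y,z,w\in X. \tag{3}$$

If $X$ has diameter $D$, we may take $R=2KD^2+2D\sup\|\nabla f\|$. Every tangent plane $\ell$ satisfies $0\le g-\ell\le R$ on $X$. Assume $\epsilon\le R$.

**Definition 3.1 (cut, shifted sequence).** *A cut is an affine function $\ell\le g$ on $X$. A shifted sequence with exponent $a\ge1$ is a sequence, of bounded length, of cuts $\ell_i$ and ranges $\delta_i>0$. These may depend in any way on the past. After $\ell_i$ and $\delta_i$ are chosen, we draw a fresh uniform variable $U_i$ on $[0,1]$ and put*

$$\xi_i=\delta_iU_i^{1/a},\qquad \tilde\ell_i=\ell_i-\xi_i,\qquad \psi_n=\max_{i\le n}\tilde\ell_i .$$

The shifted envelope is $B^{(n)}=K\|x\|^2-\psi_n$, and its gap is $g-\psi_n\ge0$.

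**Definition 3.2 (active, vertex).** *The cut $\tilde\ell_i$ is active at $x$ at stage $n\ge i$ if $\tilde\ell_i(x)=\psi_n(x)$. A vertex at stage $n$ is a vertex $(v,\psi_n(v))$ of the polyhedron $\{(x,t):x\in X,\ t\ge\psi_n(x)\}$. It lies in a set $S$ if $v\in S$.*

A vertex is determined by at most $m+1$ of its active cuts and some facets of $X$. Hence, over all stages,

$$\text{at most }CN^{m+1}\text{ vertices have all their active cuts in a given set of }N\text{ cuts.} \tag{4}$$

With probability one, no new cut passes through an existing vertex. The envelope is then in *general position*: each vertex satisfies exactly $m+1$ constraints with equality. This is the linear independence assumption of [6].

**Definition 3.3 (least size).** *For a function $\psi$ on $X$, let $\Phi(\psi,\epsilon)$ be the least number of simplices with union $X$ on each of which $\psi$ is within $\epsilon$ of an affine function.*

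If a maximum of affine functions in general position has $V$ vertices and is within $\epsilon$ of $\psi$, barycentric subdivision gives $\Phi(\psi,\epsilon)\le CV$.

We use three standard facts about a convex body $Q\subset\mathrm R^m$. The first two follow from John's ellipsoid theorem.

(F1) $c\le \operatorname{vol}Q\cdot\operatorname{vol}(Q-Q)^\circ\le C$.

(F2) If $Q\subset Q_1$, with $Q_1$ convex and $\operatorname{vol}Q_1\le C\operatorname{vol}Q$, then $Q_1-Q_1\subset C'(Q-Q)$.

(F3) Let $z_0$ be the centroid of $Q$, and call $(z_0+Q)/2$ the *core* of $Q$. If $w$ is affine and nonnegative on $Q$, then $\max_Qw\le 2(m+1)w(z)$ for every $z$ in the core.

For (F3), recall that $\max_Q w\le(m+1)w(z_0)$, and note that $w(z)\ge w(z_0)/2$.

### 3.2 Crowds of Cuts

**Lemma 3.1 (one crowd).** *Fix a nonempty $S\subset X$, an affine function $r$ and a number $u>0$. Put $\sigma=u/(6a)$. Let $Z$ count the cuts which have $\xi_i\ge u$, satisfy $|\tilde\ell_i-r|\le\sigma$ on $S$, and are active somewhere in $S$ at some stage. Then $\Pr(Z\ge k)\le(2/3)^k$.*

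*Proof.* Call a cut *close* if $\xi_i\ge u$ and $|\tilde\ell_i-r|\le\sigma$ on $S$. Call it *covering* if $\tilde\ell_i\ge r+2\sigma$ on $S$. A close cut that follows a covering cut is never active in $S$.

Condition on the past and on $\ell_i,\delta_i$. If the shift $\xi$ makes the cut close, then $\xi-3\sigma$ makes it covering. The ratio of the densities at these two values is $(1-3\sigma/\xi)^{a-1}\ge1/2$. So the conditional probability of a covering cut is at least half that of a close one.

Start a process at 1. Multiply it by $3/2$ at each close cut and by 0 at each covering cut. It is a nonnegative supermartingale, and it reaches $(3/2)^k$ if $Z\ge k$. The maximal inequality gives the result. ∎

**Lemma 3.2 (all crowds).** *Consider a shifted sequence of at most $n$ tangent cuts, with ranges at most $R$ and exponent $a\ge1+\ln(R/\epsilon)$. Fix a constant $A$. With probability at least $1-(n+1)e^{-a}$, the following holds for every $\Delta=2^j\epsilon\le R$, $j\ge0$, and every $S\subset X$.*

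*Suppose a family of shifted cuts have ranges at least $\Delta/2$, differ pairwise by at most $A\Delta$ on $S$, and are each active somewhere in $S$ at some stage. Then the family has at most $Ca^{m+2}$ members, where $C$ may depend on $A$.*

*Proof.* Except with probability $ne^{-a}$, every $\xi_i\ge\delta_i/e$. The cuts in question then have $\xi_i\ge u=\Delta/6$. Put $\sigma=u/(6a)$.

We first reduce to finitely many sets. Use the norm with unit ball $X-X$, and let $Y\subset X$ be a $\Delta/R$-net with at most $(3R/\Delta)^m$ points. By (3), the difference of two cuts changes by at most $\Delta$ over a distance $\Delta/R$. For $y_0,\dots,y_m\in Y$, let $S_y$ consist of the points of $X$ within $\Delta/R$ of an affine combination $\sum\lambda_jy_j$ with all $|\lambda_j|\le1$.

Given $S$, round its points to $Y$. Among the rounded points choose a simplex of largest volume in their affine hull, repeating vertices if necessary. By Cramer's rule, $S\subset S_y$ for this simplex. Cuts that differ by at most $A\Delta$ on $S$ differ by at most $((m+1)(A+1)+1)\Delta$ on $S_y$.

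All shifted cuts lie in the fixed set $\{\ell\text{ affine}:0\le g-\ell\le2R\text{ on }X\}$. For each $\Delta$ and $S_y$, take a maximal $\sigma$-separated subset of it in the supremum seminorm on $S_y$. It has at most $(CR/\sigma)^{m+1}$ elements $r$. So there are at most $e^{Ca}$ triples $(\Delta,S_y,r)$. By Lemma 3.1, except with probability $e^{-a}$, every triple has $Z\le C'a$.

Finally, only $(C\Delta/\sigma)^{m+1}\le C'a^{m+1}$ elements $r$ lie within $\sigma$ of a member of the family. ∎

### 3.3 Cells

Fix a scale $s>0$. Let $G$ be a convex body containing the slopes of all cuts, and containing $p(v)+s(X-X)^\circ$ for every $v\in X$. For tangent cuts and $s\le3R$ we take $G=p(x_0)+4R(X-X)^\circ$, with $x_0\in X$ fixed. By (F1), this choice has

$$\operatorname{vol}X\cdot\operatorname{vol}G\le CR^m. \tag{5}$$

For $p\in G$ and $x\in\mathrm R^m$, define

$$g^*(p)=\max_{y\in X}(p'y-g(y)),\qquad \bar g(x)=\max_{q\in G}(q'x-g^*(q)),$$

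$$\gamma(x,p)=\bar g(x)+g^*(p)-p'x .$$

Then $\bar g=g$ on $X$. The function $\gamma$ is nonnegative and convex in each argument, and $\gamma(x,\cdot)$ has a zero for every $x$. For a cut $\ell$ with slope $p$, the difference $\bar g-\ell$ equals $\gamma(\cdot,p)$ plus a nonnegative constant.

**Definition 3.4 (slope set, cell).** *Put*

$$P(x)=\{p\in G:\gamma(x,p)\le s\},\qquad \|u\|_x=s^{-1}\max_{p,q\in P(x)}(p-q)'u .$$

*The cell of $x$ is $S(x)=\{y\in X:\|y-x\|_x\le1/2\}$.*

If $\gamma(x,q)=0$ and $t\ge1$, convexity gives

$$\{p:\gamma(x,p)\le ts\}\subset q+t(P(x)-q). \tag{6}$$

By (F1), the unit ball of $\|\cdot\|_x$ has volume comparable to $s^m/\operatorname{vol}P(x)$.

**Lemma 3.3 (slow variation).** *If $\|y-x\|_x\le\theta\le1$, then $|\gamma(y,p)-\gamma(x,p)|\le\theta(2s+\gamma(x,p))$ for every $p\in G$.*

*Proof.* Let $\gamma(x,q)=0$. Then

$$\gamma(y,p)-\gamma(x,p)=\gamma(y,q)-(p-q)'(y-x).$$

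By (6), the last term has absolute value at most $\theta\max(s,\gamma(x,p))$. Taking for $p$ a zero of $\gamma(y,\cdot)$ shows that $0\le\gamma(y,q)\le\theta s$. The two bounds give the result. ∎

**Lemma 3.4 (counting by cells).** *Let $V$ be a finite family of points of $X$, repetitions allowed. Let $V(x)$ be the number of them in $S(x)$. Then*

$$|V|\le Cs^{-m}\int_{X^+}V(x)\operatorname{vol}P(x)\,dx .$$

*Proof.* For $v\in V$, put $q=p(v)$ and $E_v=\{x:\|x-v\|_v\le1/4\}$. Since $\gamma(v,q+e)\le\max_{y\in X}e'(y-v)$, we have $P(v)\supset q+s(X-X)^\circ$. Hence $E_v\subset X^+$.

For $x\in E_v$, Lemma 3.3 and convexity give

$$q+\tfrac14(P(v)-q)\subset P(x)\subset q+2(P(v)-q).$$

The second inclusion shows that $v\in S(x)$. The first gives $\int_{E_v}\operatorname{vol}P(x)\,dx\ge cs^m$. Now sum over $v$. ∎

**Lemma 3.5 (volume of slope sets).** $\ \int(\operatorname{vol}P(x))^2dx\le Cs^m\operatorname{vol}G$.

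*Proof.* Fix $p\in G$. Let $Y$ be the set of $x$ for which $P(x)$ has positive volume and contains $p$ in its core. If $Y$ is nonempty, choose $y\in Y$ for which $\operatorname{vol}P(y)$ is at least half its supremum over $Y$.

For $x\in Y$, the function $w=\gamma(x,\cdot)-\gamma(y,\cdot)+s$ is affine with slope $y-x$. It is nonnegative on $P(y)$, and $w(p)\le2s$. By (F3), $\|x-y\|_y\le4(m+1)$. Therefore $\int_Y\operatorname{vol}P(x)\,dx\le Cs^m$.

Integrate over $p\in G$, noting that a core has $2^{-m}$ times the volume of its body. ∎

### 3.4 Counting the Vertices

The next result is the main estimate. It uses no union bound, and so loses no logarithm.

**Proposition 3.1.** *Consider any shifted sequence with exponent $a=2(m+1)^2+1$. Let $V$ consist of all vertices, from all stages, at which the gap is at most $s$. Then*

$$\mathrm E|V|\le Cs^{-m/2}(W\operatorname{vol}G)^{1/2},$$

*where*

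$$W=\mathrm E\sum_i(s/\delta_i)^a\operatorname{vol}\{x\in X^+:\bar g(x)-\ell_i(x)\le5s\}.$$

*Proof.* Fix $x\in X^+$. Let $N(x)$ be the number of cuts active at vertices of $V$ lying in $S(x)$.

Such a cut, with slope $p$, has $g-\tilde\ell_i\le s$ at some $y\in S(x)$. So $\xi_i\le s$, and $\bar g-\tilde\ell_i=\gamma(\cdot,p)+b$ with $0\le b\le s$ and $\gamma(y,p)\le s$. Lemma 3.3 gives $\gamma(x,p)\le4s$, and then $\gamma(\cdot,p)\le7s$ on $S(x)$. Thus

$$\bar g(x)-\ell_i(x)\le5s,\qquad 0\le g-\tilde\ell_i\le8s\ \text{ on }S(x). \tag{7}$$

Let $\mu$ be the smallest shift among all cuts that satisfy the first inequality in (7). That inequality is decided before the shift is drawn. Hence

$$\Pr(\mu\le2^{-j}s)\le2^{-ja}\nu(x),\qquad \nu(x)=\mathrm E\sum_i(s/\delta_i)^a\,\mathbf 1\{\bar g(x)-\ell_i(x)\le5s\}.$$

If $N(x)>0$, then almost surely $2^{-j-1}s<\mu\le2^{-j}s$ for some $j\ge0$.

For each $j$ put $u=2^{-j-1}s$ and $\sigma=u/(6a)$. The affine functions obeying the second condition in (7) form a nonrandom set. It has a $\sigma$-net on $S(x)$ with at most $C2^{j(m+1)}$ elements. Let $N_j$ be the sum of the variables $Z$ of Lemma 3.1 over this net. Then $N(x)\le N_j$ whenever $\mu>u$. By Minkowski's inequality, $N_j$ has $L^{2(m+1)}$ norm at most $C2^{j(m+1)}$.

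The Cauchy–Schwarz inequality and the choice of $a$ now give

$$\mathrm E\,N(x)^{m+1}\le C\sum_{j\ge0}2^{j(m+1)^2}\big(2^{-ja}\nu(x)\big)^{1/2}\le C\nu(x)^{1/2}.$$

By (4) and Lemma 3.4,

$$\mathrm E|V|\le Cs^{-m}\int_{X^+}\nu(x)^{1/2}\operatorname{vol}P(x)\,dx .$$

Since $\int_{X^+}\nu=W$, the Cauchy–Schwarz inequality and Lemma 3.5 finish the proof. ∎

## 4. Detailed Description of the Algorithm

The user supplies $K$, $R$, $\epsilon$, $a$ and a starting point $x_1$. There are two rules for choosing the next point. The *highest vertex rule* is that of [6]. The *gap rule* brings the envelope within $\epsilon$ of $f$ everywhere. The steps made with one value of the tolerance $\Delta$ form a *phase*.

1. **Initialize.** Under the highest vertex rule, let $\Delta=\epsilon$. Under the gap rule, let $\Delta$ be the largest number $2^j\epsilon\le R$. Form the paraboloid at $x_1$ as in step 3. The first vertices are the corners of $X$.

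2. **Choose a vertex.**

   (i) *(Highest vertex rule.)* Let $v$ be the highest vertex and evaluate $f(v)$. Stop if $B^{(n)}(v)$ exceeds the best function value found by at most $\epsilon$.

   (ii) *(Gap rule.)* Evaluate $f$ at each new vertex. Let $v$ be any vertex with gap greater than $\Delta$. If there is none and $\Delta=\epsilon$, stop. If there is none and $\Delta>\epsilon$, halve $\Delta$ and look again.

3. **Shift.** Draw $U$ uniformly from $[0,1]$ and form
$$h(x)=f(v)+\nabla f(v)'(x-v)+K\|x-v\|^2+\tfrac12\Delta\,U^{1/a}.$$

4. **Update.** Insert $h$ as in [6], searching outward from $v$ for the vertices it removes. Return to step 2.

Under either rule, the best evaluated point is within $\epsilon$ of $f_\star$ on stopping.

We count arithmetic operations and random draws at unit cost. If new adjacencies are matched by hashing their index sets, step 4 takes expected constant time per vertex created or removed. The highest vertex rule also needs a heap. The gap rule needs only a list, rebuilt once per phase.

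**Lemma 4.1 (number of cuts).** *If cuts $i<j$ belong to the phase with tolerance $\Delta$, then*

$$g(x_j)-\ell_i(x_j)>\Delta/2. \tag{8}$$

*The phase has at most $C(R/\Delta)^{m/2}$ cuts.*

*Proof.* The gap at $x_j$ exceeded $\Delta$, and $\xi_i\le\Delta/2$. This gives (8), and hence $(p(x_j)-p(x_i))'(x_j-x_i)>\Delta/2$.

The rest is Dudley's packing argument. Choose coordinates in which $X-X$ lies between the balls of radii 1 and $\sqrt m$. The points $x_i+(p(x_i)-p(x_1))/R$ lie in a set of diameter $C$, and are at least $(2\Delta/R)^{1/2}$ apart. ∎

## 5. Computational Behavior

A lower bound will serve for comparison. Take $f=0$ on the unit cube, so that $R=2Km$. Either rule stops only when $0\le B^{(n)}\le\epsilon$. Every territory then has diameter at most $2(\epsilon/K)^{1/2}$, by the midpoint identity for a quadratic. So there are at least $c(R/\epsilon)^{m/2}$ vertices, however the paraboloids are chosen.

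### 5.1 The Algorithm without Shifts

The first result covers the COS function, for which linear growth was observed in [6]. Its proof is of the kind used in mesh refinement [14].

**Proposition 5.1 (linear growth).** *Let $K>0$. Suppose that on all of $\mathrm R^m$ the function $f$ satisfies (1), has an $H$-Lipschitz gradient, and is at most $f_\star$. Under the highest vertex rule without shifts, each territory has a bounded number of vertices. The bound depends only on $m$, $H/K$ and the number of facets of $X$.*

*Proof.* Scale so that $K=1$, and let constants depend on $H$. Put $\lambda=\max B^{(n)}$ and $\phi=\lambda-f\ge0$.A nonnegative function with $H$-Lipschitz gradient has $\|\nabla\phi\|^2\le2H\phi$, so $\sqrt\phi$ is Lipschitz. The territory of $x_i$ lies in the ball $\{h_i\le\lambda\}$, whose radius satisfies $r_i^2=\phi(x_i)+\|\nabla\phi(x_i)\|^2/4$. Thus $r_i$ is comparable to $\sqrt{\phi(x_i)}$, and $x_i$ is at least $cr_i$ from the boundary of the ball. Later evaluation points have $h_i\ge\lambda$, so they are at least $cr_i$ from $x_i$.

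Move any point $x$ of the ball a fraction $\theta$ of the way to the center. At the new point, $\phi\ge\lambda-h_i\ge\theta r_i^2$. Hence $\sqrt{\phi(x)}\ge(\sqrt\theta-C\theta)r_i$, and $\sqrt\phi$ is comparable to $r_i$ throughout the ball.

The balls of positive radius cover $X$, so all the radii are positive. Intersecting balls have comparable radii. By packing, each territory meets a bounded number of others. ∎

**Theorem 5.1 (superlinear growth).** *Let $m=k+2d+1$ with $k,d\ge1$. There is a polynomial on $[0,1]^m$, satisfying (1) with $K=1$, with the following property. Run the highest vertex rule without shifts from the origin, breaking ties in any way. It uses at least $c\epsilon^{-k/2}$ cuts, and after $n\ge2d$ cuts the envelope has at least $\binom{n-d}{d}$ vertices.*

The proof is in the appendix. Taking $d$ to be an integer nearest $(m-1)/4$ gives the exponent stated in section 1. So for large $m$ the worst-case exponent is of order $m^2$.

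### 5.2 The Gap Rule

**Theorem 5.2 (optimal total work).** *Use the gap rule with $a=2(m+1)^2+1$. The expected number of vertices ever created is at most $C(R/\epsilon)^{m/2}$. The same bound holds for the expected numbers of evaluations and of arithmetic operations.*

*Proof.* We first show that the cuts of a single phase, with tolerance $\Delta$, satisfy

$$\sum_i\operatorname{vol}\{x\in X^+:\bar g(x)-\ell_i(x)\le15\Delta\}\le C\operatorname{vol}X. \tag{9}$$

Put $\tau=\Delta/(8(m+1))$ and $Q_i=\{x\in X^+:\bar g-\ell_i\le\tau\}$. Suppose that $i<j$ and that $Q_i$ meets the core of $Q_j$ at a point $z$. The affine function $w=\ell_j-\ell_i+\tau$ is nonnegative on $Q_j$, and $w(z)\le2\tau$. By (F3), $w(x_j)\le\Delta/2$, contradicting (8).

So the cores are disjoint, and $\sum\operatorname{vol}Q_i\le2^m\operatorname{vol}X^+$. By convexity, the $i$th set in (9) lies in a bounded dilation of $Q_i$ about $x_i$. This proves (9).

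Now stop the sequence at the end of the phase with tolerance $\Delta$. Throughout that phase the gap is at most $3\Delta$, so apply Proposition 3.1 with $s=3\Delta$. Cuts made $k$ phases earlier have range $2^{k-1}\Delta$. Applying (9) to each phase gives

$$W\le C\sum_{k\ge0}2^{-ka}\operatorname{vol}X\le C'\operatorname{vol}X .$$

By (5), the expected number of vertices present at some time during the phase is at most $C(R/\Delta)^{m/2}$. These bounds form a geometric series. The work in a phase is proportional to this number of vertices. ∎

### 5.3 Arbitrary Rules

Under the highest vertex rule, the envelope may stay far from $f$ on much of $X$. Cells defined by $g$ are then of no use, and we work with the current envelope instead.

**Lemma 5.1 (flat pieces).** *Consider tangent cuts with ranges at most $R$. Let $\psi$ be $g$ or any $\psi_t$, let $\epsilon\le\Delta\le R$, and let $a\ge1+\ln(R/\epsilon)$. Then $X$ is a union of at most $Ca^{m+1}\Phi(\psi,\Delta)$ sets $S$ with the following property. Shifted cuts that lie below $\psi$ on $X$, and come within $3\Delta$ of it somewhere in $S$, differ pairwise by at most $C\Delta$ on $S$.*

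*Proof.* Take a simplex on which $|\psi-r|\le\Delta$, with $r$ affine. Let $\lambda_0,\dots,\lambda_m$ be its barycentric coordinates. Divide it into at most $Ca^{m+1}$ pieces according to the values of $\lfloor\log_2(\lambda_j+\Delta/R)\rfloor$.

For a cut as in the statement, $w=r+\Delta-\tilde\ell$ lies in $[0,4R]$ on the simplex, and $w(x)\le5\Delta$ at some point $x$ of the piece. Any other point $y$ of the piece has $\lambda_j(y)\le2\lambda_j(x)+\Delta/R$ for all $j$. Hence $0\le w(y)\le(4m+14)\Delta$. ∎

**Theorem 5.3 (any choice of points).** *Consider any shifted sequence of at most $n$ tangent cuts, with ranges $\epsilon/2$ and exponent $a\ge1+\ln(R/\epsilon)$. Put $L=a^{(m+2)^2}$. With probability at least $1-(n+1)e^{-a}$, both of the following hold.*

*(i) At every stage $t$, the number of vertices is at most $CL\,\Phi(\psi_t,\epsilon)$. This is at most $C'L(R/\epsilon)^{m/2}$.*

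*(ii) At most $CL(R/\epsilon)^{m/2+1}$ vertices are ever created.*

*Proof.* Assume the conclusion of Lemma 3.2 for a large enough constant $A$. By (4), each family covered by that lemma accounts for at most $M=Ca^{(m+1)(m+2)}$ vertices.

(i) Apply Lemma 5.1 with $\psi=\psi_t$ and $\Delta=\epsilon$. Each piece contains at most $M$ vertices of stage $t$, which gives the first bound.

The convex function $\psi_t$ has subgradients satisfying (3). Theorem 5.2, applied to it, shows that there is an $\epsilon$-approximation in general position with at most $C(R/\epsilon)^{m/2}$ vertices. This bounds $\Phi(\psi_t,\epsilon)$.

(ii) Carry out the constructions of section 3.3 for each $\psi_t$ in place of $g$, with $s=\epsilon$ and the same $G$. Mark the results with a subscript $t$. As $t$ increases, $\psi_t^*$ decreases and $\bar\psi_t$ increases, each by at most $2R$ in total.

By the definition of $G$, we have $\gamma_t\le16R$ on $X^+\times G$. So by (6), $\operatorname{vol}P_t(x)$ lies between $(\epsilon/16R)^m\operatorname{vol}G$ and $\operatorname{vol}G$.

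For fixed $x\in X^+$, group the stages by the values of

$$\lfloor\bar\psi_t(x)/\epsilon\rfloor\quad\text{and}\quad\lfloor\log_2\operatorname{vol}P_t(x)\rfloor .$$

There are at most $CaR/\epsilon$ groups. Let $\mathcal T(x)$ consist of the last stage of each group.

Consider a group with last stage $T$, and put $Q=\{p:\gamma_T(x,p)\le3\epsilon\}$. For $t$ in the group, $\gamma_T(x,\cdot)\le\gamma_t(x,\cdot)+\epsilon$. So $P_t(x)\subset Q$, and by (6) the two volumes are comparable. By (F2),

$$|(p-q)'(y-x)|\le C\epsilon\quad\text{for }p,q\in Q,\ y\in S_t(x).$$

If a cut with slope $p$ is active in $S_t(x)$ at stage $t$, Lemma 3.3 gives $\bar\psi_t(x)-\tilde\ell(x)=\gamma_t(x,p)\le2\epsilon$. Over the whole group, these cuts therefore have slopes in $Q$, and their values at $x$ differ by at most $3\epsilon$. They differ pairwise by at most $C\epsilon$ on the union of the cells $S_t(x)$.

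Thus at most $M$ vertices are created in $S_t(x)$ at stage $t$, summed over the group. Applying Lemma 3.4 to the new vertices of every stage, we find that the total number created is at most

$$CM\epsilon^{-m}\int_{X^+}\sum_{T\in\mathcal T(x)}\operatorname{vol}P_T(x)\,dx. \tag{10}$$

We next prove the following version of Lemma 3.5:

$$\int_{X^+}\sum_{T\in\mathcal T(x)}(\operatorname{vol}P_T(x))^2dx\le C(aR/\epsilon)\,\epsilon^m\operatorname{vol}G. \tag{11}$$

Fix $p\in G$. Consider the pairs $(x,T)$ with $T\in\mathcal T(x)$ and $p$ in the core of $P_T(x)$. Sort them into at most $CaR/\epsilon$ classes by $\lfloor\psi_T^*(p)/\epsilon\rfloor$ and $\lfloor\log_2\operatorname{vol}P_T(x)\rfloor$. For given $x$, the class confines $\bar\psi_T(x)$ to an interval of length $2\epsilon$. So each $x$ occurs at most three times in a class.

In a class, choose a pair $(y,T_0)$ with $T_0$ least. For any pair $(x,T)$ of the class, put

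$$w=\gamma_T(x,\cdot)-\gamma_{T_0}(y,\cdot)+(\psi^*_{T_0}-\psi^*_T)+\epsilon .$$

This function is affine with slope $y-x$. It is nonnegative on $P_{T_0}(y)$, and $w(p)\le3\epsilon$. By (F3) and (F1), the points $x$ of the class lie in a set of volume at most $C\epsilon^m/\operatorname{vol}P_{T_0}(y)$. So the integral of $\operatorname{vol}P_T(x)$ over the class is at most $C\epsilon^m$. Summing over classes and integrating over $p$ proves (11).

By the Cauchy–Schwarz inequality, (11) and (5), the integral in (10) is at most $C(aR/\epsilon)(\epsilon R)^{m/2}$. Since $Ma\le CL$, this proves (ii). ∎

**Corollary.** *Take $a=C_0\ln(2R/\epsilon)$, with $C_0$ a large enough constant, and put $L=a^{(m+2)^2}$. Each of the following holds with probability at least $1-\epsilon/(2R)$.*

*(i) The highest vertex rule stores at most $CL(R/\epsilon)^{m/2}$ vertices at any time, and creates at most $CL(R/\epsilon)^{m/2+1}$.*

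*(ii) The gap rule creates at most $CL\,\Phi(g,\epsilon)$ vertices in all.*

*Proof.* Lemma 4.1 gives $n\le C(R/\epsilon)^{m/2}$, and (i) follows from the theorem.

For (ii), apply Lemma 5.1 to $\psi=g$ in each phase, and then use Lemma 3.2 and (4). A phase creates at most $Ca^{(m+1)(m+3)}\Phi(g,\epsilon)$ vertices, and there are at most $Ca$ phases. ∎

By part (ii), the entire run of the gap rule is within logarithmic factors of the size of the best general position $\epsilon$-approximation to the particular function.

### 5.4 Convex Bodies

Let $\Omega\subset\mathrm R^{m+1}$ be a convex body between the balls of radii 1 and $m+1$ about the origin. Every convex body has such an affine image. Let $\epsilon\le1/4$.

Start with the cube $\Pi=[-2(m+1),2(m+1)]^{m+1}$, and with $\Delta$ the largest number $2^j\epsilon\le1/4$. While $\Pi$ has a vertex $v\notin(1+\Delta)\Omega$, let $z$ be the point where the segment from 0 to $v$ leaves $\Omega$. Take a halfspace $\{y:b'y\le1\}$ supporting $\Omega$ at $z$, and intersect $\Pi$ with

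$$\{y:b'y\le1+\tfrac12\Delta U^{1/a}\},\qquad a=2(m+1)^2+1 .$$

When no such vertex remains, halve $\Delta$, or stop if $\Delta=\epsilon$.

**Theorem 5.4.** *The procedure ends with $\Omega\subset\Pi\subset(1+\epsilon)\Omega$. The expected number of vertices ever created is at most $C\epsilon^{-m/2}$. So is the expected number of faces, of all dimensions, of the final polytope.*

*Proof.* For $i<j$ in one phase, $b_i'z_j\le(1+\Delta/2)/(1+\Delta)\le1-\Delta/4$. Put $\tau=\Delta/(10(m+2))$, and consider the caps $\{y\in\Omega:b_i'y\ge1-\tau\}$.

Apply (F3), in dimension $m+1$, to $1-b_i'y$ on the $j$th cap. It shows that the cores of the caps are disjoint. They lie in a shell of volume at most $C\Delta$, so the caps have total volume at most $C\Delta$. By dilation about the $z_i$, this remains true when $\tau$ is replaced by any constant multiple of $\Delta$.

Each cap has volume at least $c\Delta^{m+1}$. So every phase ends, and the first creates at most $C$ vertices. In later phases $\Pi\subset(1+2\Delta)\Omega$, and the initial cube plays no part.

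Fix a unit vector $e$. Let $X$ be a cube of fixed size in $e^\perp$, centered at 0, with $X^+$ inside the ball of radius $1/2$. On $X^+$ put $g(x)=-\max\{t:x+te\in\Omega\}$.

All supporting vectors have $\|b\|\le1$. So if a supporting or shifted hyperplane passes through $x+te$, with $x\in X^+$ and $0<t\le2(m+1)$, then $b'e\ge1/(4(m+1))$. In particular $g$ has bounded slope. Retain only the halfspaces satisfying this inequality. They form a shifted sequence for $g$, with

$$\ell_i(x)=\frac{b_i'x-1}{b_i'e},\qquad \delta_i=\frac{\Delta_i}{2b_i'e}\ge\frac{\Delta_i}{2},$$

where $\Delta_i$ is the tolerance when cut $i$ was made. During a later phase with tolerance $\Delta$, each vertex $x+te$ of $\Pi$ with $x\in X$ and $t>0$ is a vertex of this sequence. Its gap is at most $s=C\Delta$.

Take for $G$ a ball of large constant radius. Then $\bar g\ge g$ on $X^+$. If $\bar g(x)-\ell_i(x)\le5s$, the $i$th cap of width $C\Delta_i$ contains a segment of length $\Delta_i$ above $x$. The bound on the caps therefore shows that these sets of $x$ have total volume at most $C$ in each phase.

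As in Theorem 5.2, $W\le C$. Proposition 3.1 bounds the expected number of these vertices by $C\Delta^{-m/2}$. A bounded number of directions $e$ accounts for all vertices, and we sum over phases. Finally, $\Pi$ is simple with probability one, so it has at most $2^{m+1}$ faces per vertex. ∎

Two limitations remain. For the shifted highest vertex rule, we have not determined where the exponent of the running time lies between $m/2$ and $m/2+1$. Also, the constants grow at least exponentially with $m$, and we have made no numerical tests.

## Appendix: Example Function

We prove Theorem 5.1. Write $x=(y,z,w)$, with $y\in[0,1]^k$, $z\in[0,1]$ and $w\in[0,1]^{2d}$. Choose positive numbers $\theta_1,\dots,\theta_k$, linearly independent over the rationals. Put

$$t(y)=1+\theta'y,\qquad \pi_w(t)=\sum_{j=1}^{2d}w_j(-t)^j .$$

**Definition.** For small $\eta>0$, let

$$f(x)=-z\|y\|^2-2kz^2-3z-3\sum_jw_j+\eta\,\pi_w(t(y)).$$

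When $\eta=0$, the Hessian of $\|x\|^2-f$ is at least the identity on the cube. Fix $\eta$ so small that this function is still convex, and that $\eta\,t(y)^{2d}\le1$ on the cube. Then (1) holds with $K=1$.

**Evaluation points.** At a point $(u,0,0)$ we have $f=0$, and the paraboloid is

$$h_u(x)=\|y-u\|^2+z^2+\|w\|^2-z(\|u\|^2+3)-3\sum_jw_j+\eta\,\pi_w(t(u)).$$

Thus $h_u(x)\le\|y-u\|^2-z-\sum_jw_j$, with equality when $z=0$ and $w=0$. In particular $f_\star=0$.

By induction, every evaluation point has the form $(u,0,0)$, where $u$ is a point of $[0,1]^k$ farthest from its predecessors. Each such $u$ is a vertex of a rational polytope, so it is rational. The points are distinct, and hence so are the positive numbers $t(u)$.

The algorithm stops only when the balls of radius $\sqrt\epsilon$ about these points cover $[0,1]^k$. That requires at least $c\epsilon^{-k/2}$ points.

**Vertices.** After $n$ cuts, order the numbers $t(u)$ as $t_1<\dots<t_n$. On the face $y=0$, $z=1$, the terms in $\|u\|^2$ cancel, and

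$$B^{(n)}=\|w\|^2-2-3\sum_jw_j+\eta\min_i\pi_w(t_i).$$

Choose $d$ disjoint pairs $\{i,i+1\}$, which can be done in $\binom{n-d}{d}$ ways. Let $I$ be their union. The polynomial $\prod_{i\in I}(t_i-t)$ vanishes at the chosen $t_i$ and is positive at the others. It equals a constant plus $\pi_w(t)$, for some $w$ with positive coordinates. Rescale $w$ so that its largest coordinate is 1.

At $(0,1,w)$, exactly the cuts in $I$ are active. Their equality determines $w$ up to a multiple, and the boundary constraint fixes the multiple. So this point is a vertex, and different sets $I$ give different vertices. ∎

These vertices lie below $f_\star$, so an implementation that discards low vertices could avoid them. For uniform approximation they cannot be discarded. Let $u$ run over a rational grid of spacing slightly more than $\sqrt\epsilon$, and let $g_0$ be the maximum of the affine functions $\|x\|^2-h_u(x)$. At $(u,0,0)$, the piece belonging to $u$ exceeds all the others by more than $\epsilon$. Any $\epsilon$-approximation made from unshifted pieces of $g_0$ must therefore use them all. For small $\epsilon$ it has at least $c\epsilon^{-kd/2}$ vertices. With shifts, Theorem 5.2 gives an expected $O(\epsilon^{-m/2})$.
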